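# Fisher-Rao Norm Comparison without Homogeneity

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the theorem of Liang, Poggio, Rakhlin and Stokes that the Fisher-Rao norm of a rectified network, divided by the number of weight layers, is at most its data-dependent spectral, matrix induced, group and path norms. The known argument first evaluates the Fisher-Rao norm through an Euler-type identity, and then bounds the network output in each geometry. We give a shorter proof that omits the evaluation. The chain rule produces one matrix product per layer, and one lemma bounds all of these products. The original pre-factors and ranges of exponents are preserved. The same proof covers every activation that vanishes at zero, including activations for which the identity is false.

## 1 Introduction

Deep networks often predict well with far more parameters than training examples, which suggests measuring their capacity by a norm of the weights. Standard candidates are the spectral norm [2], the group norms [9] and the path norms [8]. Liang, Poggio, Rakhlin and Stokes [5] related all of them to one quantity from information geometry, the Fisher-Rao norm. Their main theorem [5, Theorem 3.2] concerns networks with $L$ hidden layers whose activations satisfy $\sigma(z)=\sigma'(z)z$. It bounds the Fisher-Rao norm by $L+1$ times each of the other norms, with an explicit data-dependent pre-factor. This result invites two questions: (1) Which property of the activation is responsible for it? (2) How much of the argument depends on the norm being compared?

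The proof in [5] has three stages. An induction over pairs of layers establishes the identity $\langle\theta,\nabla_\theta f_\theta\rangle=(L+1)f_\theta$. The identity turns the Fisher-Rao norm into a formula in the network output. The output is then bounded by four peeling arguments and one expansion over paths.

The first stage is now known to be short. It is Euler's identity for homogeneous functions, for which nonsmooth versions appear in [6, 4], and Telgarsky [10] computes it directly by writing a ReLU network as a product of weight and activation matrices. Substituting either argument into [5] gives the simplest earlier proof that we know. That proof still passes through the identity and the formula.

Our observation is that the comparison needs neither. The chain rule writes $\langle\theta,\nabla_\theta f_\theta\rangle$ as a sum of $L+1$ terms, each a product of the input, all the weight matrices and some diagonal matrices. Every term obeys the desired bound on its own. It does not matter whether the terms equal the output, or even one another. Thus the factor $L+1$ counts layers, and the only property required of the activation is $\sigma(0)=0$. As for the second question, the four peeling arguments are one inequality read with four lists of exponents.

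The individual tools are not new. Bounding the contribution of each layer separately is the method of Neyshabur, Bhojanapalli and Srebro [7, Lemma 2]. Their spectral perturbation bound is stated for ReLU, but its proof uses only that the activation is 1-Lipschitz and vanishes at zero. It does not give the activation-dependent pre-factors of [5]. Treating $\sigma(z)/z$ as a gain is an old device, used for attribution methods in [1]. For rectifiers, our expansion of the gradient reduces to the computation in [10]. The uses of Hölder's inequality for group and path norms are those of [5]; see [3] for path expansions in general architectures. Our contribution is the shorter route through these tools and the more general theorem that it proves.

Section 2 expands the gradient. Section 3 states the comparison theorem and recovers the analytical formula of [5] as a by-product. Section 4 defines the norms and gives the bound on products. All proofs are in Appendix A, and they use no result from the papers cited.

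## 2 Geometry of Gated Networks

**Definition 1.** A network with $L$ hidden layers has parameters $\theta=(W^0,\dots,W^L)$, where $W^t\in\mathbb R^{k_t\times k_{t+1}}$. On input $x\in\mathbb R^{k_0}$ it computes the row vectors
$$O^0=x^T,\qquad N^t=O^{t-1}W^{t-1},\qquad O^t=\sigma_t(N^t)\qquad(1\le t\le L+1),$$
and returns $f_\theta(x)=O^{L+1}$. The activations $\sigma_t$ act coordinatewise and satisfy $\sigma_t(0)=0$.

Each activation $\sigma$ comes with a function $\sigma'$, equal to its derivative where that exists and assigned any fixed value at a kink. Gradients are computed by the chain rule with this $\sigma'$, as in back-propagation and in the proofs of [5]. In particular, no input or parameter is excluded. All functions are assumed measurable.

We call $\sigma$ a *rectifier* if $\sigma(z)=\sigma'(z)z$ for all $z$. This is the hypothesis of [5], and it implies $\sigma(0)=0$.

By a *gate sequence* we mean any list $A=(A^1,\dots,A^{L+1})$ of diagonal matrices $A^t\in\mathbb R^{k_t\times k_t}$. Its *gated product* is
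$$F(A):=x^TW^0A^1W^1A^2\cdots W^LA^{L+1}.\tag{2.1}$$
At a given input the network supplies two gate sequences, formed from the tangent and secant slopes of its activations:
$$D^t:=\operatorname{diag}\big(\sigma_t'(N^t_j)\big),\qquad S^t:=\operatorname{diag}\big(\sigma_t(N^t_j)/N^t_j\big).$$
The quotient is read as $\sigma_t'(0)$ when $N^t_j=0$. We also put $G^t:=\max(|S^t|,|D^t|)$, entry by entry. For rectifiers, $S^t=D^t$ and $G^t=|D^t|$.

**Lemma 2.1 (Chain Rule).** *Let $H_t:=(S^1,\dots,S^t,D^{t+1},\dots,D^{L+1})$ for $0\le t\le L$. Then, in each output coordinate,*
$$\langle\theta,\nabla_\theta f_\theta(x)\rangle=\sum_{t=0}^{L}F(H_t).$$

## 3 Fisher-Rao Norm and Gates

### 3.1 The comparison theorem

**Definition 2** ([5]). Given a loss $\ell$ and any distribution of $(X,Y)$, the Fisher-Rao norm is defined by
$$\|\theta\|_{\rm fr}^2:=\mathbb E\,\big\langle\theta,\nabla_\theta\ell(f_\theta(X),Y)\big\rangle^2 .$$
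This equals $\langle\theta,\mathbf I(\theta)\theta\rangle$ whenever the matrix $\mathbf I(\theta)=\mathbb E[\nabla_\theta\ell\otimes\nabla_\theta\ell]$ exists.

**Theorem 3.1 (Norm Comparison).** *Consider a network as in Definition 1 with one output unit, and a loss with $|\partial\ell/\partial f|\le1$. Let $|\!|\!|\cdot|\!|\!|$ be the data-dependent spectral, matrix induced, chain, group or path norm of Definition 3 below. Then for every $\theta$,*
$$\frac1{L+1}\,\|\theta\|_{\rm fr}\le|\!|\!|\theta|\!|\!| .$$

Theorem 3.2 of [5], together with its version for chains of induced norms, is the case of rectifiers and the absolute loss. The derivative of that loss at $f=y$ may be given any value in $[-1,1]$. Other losses and several outputs are treated in Remark 4.2.

The proof applies the bound of Section 4.1 to each of the $L+1$ terms in Lemma 2.1.

### 3.2 The formula for rectifiers

For rectifiers the terms of Lemma 2.1 coincide, and we recover [5, Theorem 3.1]. This corollary plays no part in the proof of the comparison.

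**Corollary 3.1 (Analytical Formula).** *If all activations are rectifiers, then for any number of outputs and any loss differentiable in its first argument,*
$$\|\theta\|_{\rm fr}^2=(L+1)^2\,\mathbb E\Big\langle\frac{\partial\ell}{\partial f}(f_\theta(X),Y),\,f_\theta(X)\Big\rangle^2 .$$

## 4 Capacity Control

### 4.1 Norms and pre-factors

Exponents lie in $(0,\infty]$, and $p^*$ is the conjugate of $p\ge1$. For a matrix $M$, the induced norm is
$$\|M\|_{p\to q}:=\sup_{v\ne0}\|vM\|_q/\|v\|_p,$$
where $v$ ranges over row vectors. The group norm $\|M\|_{p,q}$ is the $\ell_q$ norm of the list of $\ell_p$ norms of the columns of $M$.

Let $k_{L+1}=1$. A *path* $i=(i_0,\dots,i_{L+1})$ selects one unit in every layer. Define two vectors indexed by paths:
$$\pi(\theta)_i:=\prod_{t=0}^{L}W^t_{i_ti_{t+1}},\qquad a(x,A)_i:=x_{i_0}\prod_{t=1}^{L+1}A^t_{i_ti_t}.$$

**Definition 3.** Each row below specifies a weight norm $\|\theta\|$ and a pre-factor $c(x,A)$. Products over weights run over $0\le t\le L$, and products over gates run over $1\le t\le L+1$.

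| Geometry | $\Vert\theta\Vert$ | $c(x,A)$ |
|---|---|---|
| Spectral | $\prod\Vert W^t\Vert_{2\to2}$ | $\Vert x\Vert_2\prod\Vert A^t\Vert_{2\to2}$ |
| Induced, $p,q>0$ | $\prod\Vert W^t\Vert_{p\to q}$ | $\Vert x\Vert_p\prod\Vert A^t\Vert_{q\to p}$ |
| Chain, $p_0,\dots,p_{L+1}>0$ | $\prod\Vert W^t\Vert_{p_t\to p_{t+1}}$ | $\Vert x\Vert_{p_0}\prod\Vert A^t\Vert_{p_t\to p_t}$ |
| Group, $p\ge1$, $q>0$ | $\prod\Vert W^t\Vert_{p,q}$ | $\Vert x\Vert_{p^*}\prod\Vert A^t\Vert_{q\to p^*}$ |
| Path, $q\ge1$ | $\Vert\pi(\theta)\Vert_q$ | $\Vert a(x,A)\Vert_{q^*}$ |

With $G(x)$ the gate sequence $G$ at input $x$, the corresponding data-dependent norm is
$$|\!|\!|\theta|\!|\!|:=\big[\mathbb E\,c(X,G(X))^2\big]^{1/2}\,\|\theta\|,$$
where $\infty\cdot0=0$.

**Remark 4.1.** The pre-factors do not depend on the signs of the gate entries. For rectifiers we therefore have $c(x,G)=c(x,D)$, and Definition 3 agrees exactly with Definitions 3–7 of [5].

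The next lemma is a statement of linear algebra. Its gates need not come from a network.

**Lemma 4.1 (Gated Products).** *Let $A$ and $B$ be gate sequences with $|A^t|\le B^t$ entrywise for all $t$. In each of the five geometries,*
$$|F(A)|\le c(x,B)\,\|\theta\|.$$

### 4.2 Scope of the comparison

**Remark 4.2 (Other losses and several outputs).** In general, let $g$ be the column vector $\partial\ell/\partial f$. Lemma 2.1 gives $\langle\theta,\nabla_\theta\ell\rangle=\sum_tF(H_t)\,g$, and the proof applies with $g$ as one more factor. In the first four geometries, the pre-factor inside the expectation is multiplied by $\|g\|_{r\to1}$, where $r=2,\ p,\ p_{L+1},\ p^*$ respectively. In the path geometry, paths may end at any output, and $a(x,G)_i$ is multiplied by $g_{i_{L+1}}$.

**Remark 4.3 (Beyond rectifiers).** Theorem 3.1 applies to tanh, ELU, GELU and sine activations, among others. If $|\sigma_t(z)|\le|z|$ and $|\sigma_t'|\le1$, as for tanh, then $G^t\le I$. The spectral case then gives
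$$\|\theta\|_{\rm fr}\le(L+1)\,\big[\mathbb E\|X\|_2^2\big]^{1/2}\prod_{t=0}^L\|W^t\|_{2\to2}.$$

**Remark 4.4 (Role of the hypothesis).** Take $f_\theta(x)=v\,\sigma(wx)$ with scalar weights, $X=1$, and the absolute loss with $Y\ne f_\theta(1)$. All five weight norms equal $|vw|$, while
$$\|\theta\|_{\rm fr}=|v|\,\big|\sigma(w)+w\sigma'(w)\big|.$$

- For ReLU and $w>0$, Theorem 3.1 is an equality.
- For $\sigma=\sin$, $w=\pi$ and $v=1$, the output is zero but $\|\theta\|_{\rm fr}=\pi$. The formula of Corollary 3.1 fails, and the size of the output no longer controls the Fisher-Rao norm. Theorem 3.1 still holds.
- If $\sigma(0)\ne0$, take $w=0$ and $v=1$. Every weight norm vanishes but $\|\theta\|_{\rm fr}>0$. Hence no finite pre-factor allows the hypothesis $\sigma(0)=0$ to be dropped.

## 5 Further Discussion

We have separated two facts that [5] proves together. The analytical formula for the Fisher-Rao norm depends on homogeneity, while the norm comparison needs only activations that vanish at zero.

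Apart from the chain rule and the triangle inequality for real numbers, the proof uses two facts: submultiplicativity of induced norms and Hölder's inequality. Both are themselves instances of the theorem. With linear activations and a single input, the chain case is inequality (A.1) below for products with a scalar value. With one hidden unit as well, the path case is Hölder's inequality. In this sense, what remains of the proof is already contained in the statement.

## A Proofs

**Proof of Lemma 2.1.** By the chain rule, the derivative of $f_\theta(x)$ with respect to $W^t$, in the direction $W^t$, is
$$O^t\,W^tD^{t+1}\cdots W^LD^{L+1}.$$
Since $\sigma_s(0)=0$, we have $O^s=N^sS^s=O^{s-1}W^{s-1}S^s$ for every $s\ge1$. Hence $O^t=x^TW^0S^1\cdots W^{t-1}S^t$, and the displayed derivative is $F(H_t)$. Sum over $t$. ∎

**Proof of Lemma 4.1.** Every $\ell_r$ norm is monotone in the absolute values of the coordinates, so $c(x,A)\le c(x,B)$. It suffices to show that $|F(A)|\le c(x,A)\|\theta\|$.

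The definition of the induced norm gives, for all positive exponents $r_0,\dots,r_n$,
$$\|x^TM_1\cdots M_n\|_{r_n}\le\|x\|_{r_0}\prod_{j=1}^n\|M_j\|_{r_{j-1}\to r_j}.\tag{A.1}$$
Apply this to the product (2.1). That product is a scalar, so the left side is $|F(A)|$. The lists of exponents
$$(2,2,\dots,2),\qquad(p,q,p,\dots,q,p),\qquad(p_0,p_1,p_1,\dots,p_{L+1},p_{L+1}),\qquad(p^*,q,p^*,\dots,q,p^*)$$
give the first four rows of Definition 3. In the fourth we also use $\|W^t\|_{p^*\to q}\le\|W^t\|_{p,q}$, which is Hölder's inequality in each column.

For the last row, multiplying out (2.1) gives $F(A)=\langle a(x,A),\pi(\theta)\rangle$, and Hölder's inequality applies. ∎

**Proof of Theorem 3.1.** Each gate of $H_t$ is bounded in absolute value by the corresponding gate of $G$. By $|\partial\ell/\partial f|\le1$ and the two lemmas, at every $(x,y)$,
$$\big|\langle\theta,\nabla_\theta\ell(f_\theta(x),y)\rangle\big|\le\sum_{t=0}^L|F(H_t)|\le(L+1)\,c(x,G(x))\,\|\theta\|.$$
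Square and take expectations. ∎

**Proof of Corollary 3.1.** For rectifiers $H_t=S$ for every $t$, and $F(S)=O^{L+1}=f_\theta(x)$. Lemma 2.1 then gives $\langle\theta,\nabla_\theta\ell\rangle=(L+1)\langle\partial\ell/\partial f,\,f_\theta(x)\rangle$. Square and take expectations. ∎
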